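# GRADIENT DROPOUT TURNS WEIGHT DECAY INTO THE LASSO, WHILE ITS GAUSSIAN APPROXIMATION NEEDS EXPONENTIALLY MORE DATA

Claude

*Autonomous unpublished manuscript*

Noisy gradient methods are often analyzed by replacing their noise with a Gaussian of the same mean and covariance. We show that this replacement can raise the sample complexity from logarithmic to polynomial in the input dimension $d$. We first prove that gradient descent on a fully connected two-layer network of polynomial size, with ordinary weight decay and unbiased Bernoulli masks on the gradient entries, approximately solves the Lasso. For every distribution with inputs in $\{\pm1\}^d$, its excess risk over any linear predictor $w$ is $\mathcal O((1+\|w\|_1)\sqrt{\log(dn)/n})$ at every iteration after a polynomial burn-in, where $n$ is the sample size. We then prove that with Gaussian noise, additive or multiplicative, no network with a fully connected input layer and zero or Gaussian initialization learns even one coordinate from $o((d/\log d)^{1/3})$ examples. This holds for any width, depth and training time. Up to logarithmic factors, the sample complexity of this task is $d$ without masks and $d^{1/3}$ with Gaussian masks. For every other mask law with finite moments it is of order $\log d$.

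**Keywords:** stochastic gradient descent, multiplicative noise insertion, Gaussian approximation, Lasso, sample complexity.

## 1. Introduction

Gradient noise is widely believed to help over-parameterized models generalize. The usual route to a theory is to replace the noise with a Gaussian that has the same first two moments (Mandt *et al.*, 2017; Li *et al.*, 2021). Experiments suggest that, once the covariance is fixed, the type of noise matters little (Wu *et al.*, 2020).

Chen *et al.* (2025) build a general programme on this idea. They consider stochastic gradient descent (SGD) with bounded, possibly non-Gaussian noise. They seek a generalization bound that is independent of the iteration number $T$ and logarithmic in the number of parameters. They also propose additive and multiplicative noise insertion as ways to generalize better. Their example of the second kind is *edge-wise dropout*, which multiplies each gradient entry by an independent Bernoulli variable rescaled to have mean one. In their analysis, inserted noise acts through its covariance.

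The programme raises two questions. Can unbiased noise give a fully connected network a $T$-independent guarantee, logarithmic in the dimension, that it would not otherwise have? If so, does the Gaussian approximation retain that guarantee? We answer yes to the first question and no to the second. A small generalization gap is useful only together with a small training loss, so we study the test loss itself.

**Contributions.** Our results fall into three parts.

- Edge-wise dropout turns ordinary weight decay into $\ell_1$ regularization on a fully connected softplus network (Proposition 1). This gives a distribution-free, $T$-independent bound of order $\sqrt{\log(dn)/n}$ on the excess risk and the generalization gap (Proposition 2).
- Gaussian noise insertion needs $\Omega((d/\log d)^{1/3})$ examples on every architecture with a fully connected input layer (Proposition 3). Two algorithms whose updates have the same mean and covariance at every point can therefore have exponentially different sample complexities (Corollary 1).
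- The exponent $1/3$ is sharp, and Gaussian masks are the only nonconstant masks with finite moments that face a polynomial barrier (Proposition 4). At polynomial size, Bernoulli masks have a threshold at keep probability $1/d$ (Proposition 5).

**Related work.** Gradient descent on a fully connected input layer is rotation invariant, and therefore needs $\Omega(d)$ examples for sparse targets (Ng, 2004; Warmuth *et al.*, 2021). Abbe and Boix-Adserà (2022) and Ghosh *et al.* (2026) develop such symmetry arguments further. The case without masks in Propositions 3 and 4 is a version of these known results, included for comparison. Entry-wise masks break rotation invariance even when they are Gaussian, so the $d^{1/3}$ bound needs a different argument.

Noise is known to induce sparsity in *diagonal* networks (HaoChen *et al.*, 2021; Pillaud-Vivien *et al.*, 2022; Orvieto *et al.*, 2023). There the architecture already singles out the coordinates, and the effect comes from the second moment of the noise. Edelman *et al.* (2023) obtain gains from sparse initialization. In our setting, neither the architecture, the initialization nor the expected update prefers any basis.

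Chizat *et al.* (2025) relate dropout in wide networks to masking the gradients of whole neurons, and derive jump-process limits. Such masks preserve rotation invariance. Joo *et al.* (2026) study masked updates through a second-order expansion. Gaussian limit theorems for SGD, such as that of Seo (2026), send the step size to zero with the model fixed, and do not conflict with our results.

## 2. Preliminaries

Inputs lie in $\{\pm1\}^d$. We write $x[j]$ for the $j$-th coordinate of $x$, $W_k$ for the $k$-th row of $W$, and $\odot$ for the entry-wise product. The training set $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d., and $X=(x_1,\dots,x_n)$. For a loss $\ell$, let $L(f)$ and $L_{\mathcal S}(f)$ be the expected and empirical losses of a predictor $f$. A vector $w$ is identified with the predictor $\langle w,\cdot\rangle$. For binary labels, $\mathrm{err}(f)=\mathbb P(yf(x)\le0)$. The letters $C,c$ denote positive absolute constants.

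**Dense learners.** A network has a fully connected input layer if it has the form $f(x)=F(Wx,v)$. Here $W\in\mathbb R^{m\times d}$, the function $F$ is arbitrary, and $v$ collects the other parameters. The gradient of any mini-batch loss with respect to $W_k$ lies in the span of $x_1,\dots,x_n$. This motivates the following definition.

**Definition 1.** Let $\mu$ be a law on $\mathbb R$ with mean one. A *dense learner with mask law $\mu$* starts from a matrix $W_0$ that is zero or has i.i.d. centered Gaussian entries. For $t<T$, it updates each row by
$$W_{t+1,k}=\sum_{s\le t}c_{tks}W_{s,k}+g_{tk}+\gamma_{tk}\odot g'_{tk}+c'_{tk}\zeta_{tk}.\tag{1}$$
The masks $\gamma_{tk}\sim\mu^{\otimes d}$ and the vectors $\zeta_{tk}\sim N(0,I_d)$ are all independent, and $g_{tk},g'_{tk}\in\mathrm{span}(x_1,\dots,x_n)$.

The quantities $c_{tks},c'_{tk},g_{tk},g'_{tk}$ are arbitrary measurable functions of $\mathcal S$, an independent random seed, and the preactivations $W_sx_i$ with $s\le t$. The output is $F(W_Tx,v)$, where $v$ is such a function at time $T$.

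The definition allows any loss, depth, batch schedule and step sizes, as well as momentum and decoupled weight decay. The upper layers may be trained by any rule. Ordinary SGD and Langevin dynamics have $\mu=\delta_1$. Edge-wise dropout with keep probability $q$ has the mask law $\mu_q$ of $\mathrm{Ber}(q)/q$. The definition excludes coordinate-wise adaptive steps in the input layer and masks applied to the weight decay term.

The following assumption is used only in Section 3. It holds for the logistic loss.

**Assumption 1.** The loss $\ell(u,y)$ is nonnegative and convex in $u$, with $\ell(0,y)\le1$. Its derivative $\ell'$ in $u$ is bounded by $1$ in absolute value and is $1$-Lipschitz.

## 3. Generalization bound for edge-wise dropout

Let $\sigma(u)=\log(1+e^u)$, let $m$ be even, and let $a_k=(-1)^k$. Consider the network
$$f_W(x)=\frac Am\sum_{k=1}^m a_k\,\sigma(\langle W_k,x\rangle-b).\tag{2}$$
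We train its input layer from $W_0=0$ by
$$W_{t+1}=(1-\lambda)W_t-\alpha\,\gamma_t\odot\nabla_WL_{\mathcal S}(f_{W_t}),\tag{3}$$
where the entries of the matrices $\gamma_t$ are i.i.d. with law $\mu_q$. The gradient noise is unbiased and uniformly bounded. Write $f_t=f_{W_t}$. In this section, $\mathbb E$ averages over the masks with $\mathcal S$ fixed.

The analysis has two steps.

1. We show that $f_t$ stays close to a linear predictor built from thresholded past gradients (Lemma 1).
2. We show that this predictor minimizes a regularized loss (Lemma 2), and identify the regularizer (Proposition 1).

**3.1. Implicit regularization.** Fix a penalty level $\tau$, a slack $\kappa$ and an accuracy $\varepsilon$, all in $(0,1]$. Put
$$\beta=\log\frac{4d}{\kappa\varepsilon},\quad \Lambda=\frac{2(\beta+2)}{\kappa\tau},\quad b=\Lambda\tau+\beta,$$
$$G=\frac4{\kappa\tau},\quad \bar\Lambda=\frac{\Lambda}{\sigma'(-b)},\quad Q=Gd\bar\Lambda .$$
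Choose the remaining hyperparameters so that
$$\lambda=\frac{\varepsilon}{8Q^2},\quad 0<q\le\frac{\varepsilon\lambda}{48Q^3},\quad m\ge\Big(\frac{48Q^2}{\varepsilon}\Big)^2\frac\lambda q,\quad A=\frac{2G\lambda}q,\quad \alpha=\frac{qm\bar\Lambda}A.\tag{4}$$
None of them depends on the data or on $T$. For fixed $\kappa$, they and their reciprocals can all be taken polynomially bounded in $d/(\tau\varepsilon)$.

Let $\rho=1-\lambda$ and $\eta=G\lambda$, and define
$$\psi(z)=\sigma(\Lambda z-b)-\sigma(-\Lambda z-b),\qquad \psi_r(z)=\psi(\rho^rz).$$
The odd function $\psi$ is a smoothed soft threshold, negligible on $[-\tau,\tau]$. Set
$$h_t=-\frac1n\sum_{i=1}^n\ell'(f_t(x_i),y_i)\,x_i,\qquad w_t[j]=\eta\sum_{r\ge0}\psi_r(h_{t-1-r}[j]),\tag{5}$$
with $h_s=0$ for $s<0$. Since $\|h_t\|_\infty\le1$ and $|\psi(z)|\le2\Lambda|z|$, we always have $\|w_t\|_1\le2Gd\Lambda$.

**Lemma 1.** *Let $e_t=\max_x|f_t(x)-\langle w_t,x\rangle|$. Under Assumption 1 and (4), $\mathbb Ee_t\le\varepsilon/(6Q)$ for every $t$.*

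Define a convex function and its conjugate by
$$R^*(u)=\eta\sum_{j=1}^d\sum_{r\ge0}\int_0^{u[j]}\psi_r(z)\,dz,\qquad R(w)=\sup_u\{\langle u,w\rangle-R^*(u)\}.$$

**Lemma 2.** *Under Assumption 1 and (4), for every $T\ge0$,*
$$\mathbb E[L_{\mathcal S}(w_T)+R(w_T)]\le\inf_w\{L_{\mathcal S}(w)+R(w)\}+2\varepsilon+\rho^T.$$

**Proposition 1.** (Edge-wise dropout solves the Lasso) *Under Assumption 1 and (4), for every training set and every $T\ge0$, we have $\mathbb E\max_x|f_T(x)-\langle w_T,x\rangle|\le\varepsilon$ and*
$$\mathbb E\big[L_{\mathcal S}(w_T)+\tau\|w_T\|_1\big]\le\min_w\big\{L_{\mathcal S}(w)+(1+\kappa)\tau\|w\|_1\big\}+3\varepsilon+(1-\lambda)^T.$$

**Remark 1.** With sparse masks, a neuron rarely carries more than one recent update, and that update involves one input coordinate. The activation therefore acts on the gradient coordinate by coordinate. The weights receive an unbiased gradient, while the predictor receives a thresholded one. Explicit gradient thresholding was proposed as a regularizer by Friedman and Popescu (2004). Here it arises from the noise.

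**3.2. Generalization bound.** Proposition 1 gives an oracle inequality that holds at all times.

**Proposition 2.** (Generalization error bound) *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1)$, and suppose that*
$$\tau=C_0\sqrt{\frac{\log(2dn/\delta)}n}\le1.$$
*Use (4) with $\kappa=1$ and $\varepsilon=\tau$. Under Assumption 1, for every data distribution, with probability at least $1-\delta$ over $\mathcal S$, for all $T\ge0$,*
$$\mathbb EL(f_T)\le\inf_w\{L(w)+3\tau\|w\|_1\}+5\tau+(1-\lambda)^T.\tag{6}$$
*If $w^\circ$ minimizes $L$ among linear predictors, then on the same event*
$$\mathbb E|L(f_T)-L_{\mathcal S}(f_T)|\le3\tau\|w^\circ\|_1+7\tau+(1-\lambda)^T.\tag{7}$$

**Remark 2.** (*Comparison with existing work*)

1. The network has $p=md$ parameters, so $\tau=\mathcal O(\sqrt{\log(pn)/n})$ for fixed $\delta$. This is the order sought by Chen *et al.* (2025). Here it holds for the exact dynamics of a nonconvex objective, with no assumption on a Hessian or a limiting covariance, and it also controls the test loss.
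2. The iterates stay in a bounded set. Hence every weak limit point of the law of $W_T$ satisfies (6) and (7) without the last term. No early stopping is needed.

## 4. Gaussian and non-Gaussian noise insertion

We now consider the simplest sparse target, $y=x[j]$. In this section, $\mathbb E$ also averages over $\mathcal S$.

The lower bounds measure what the input layer can reveal about a test input $x$. Define the *transcript* $\mathcal T(X,x)$ as the list of all inner products $\langle u,x'\rangle$, where $x'\in\{x_1,\dots,x_n,x\}$ and $u$ ranges over
$$x_i,\qquad\gamma_{tk}\odot x_i,\qquad\zeta_{tk},\qquad W_{0,k}.\tag{8}$$

**Lemma 3.** *Suppose that each input is a fixed injective function of a uniform vector in $\{\pm1\}^N$, and let $z$ be this vector for the test input $x$. Let $Z=Z(X,x)$ take at most $M$ values for each $X$. Assume that, for each $X$, test inputs with the same $Z$ give transcript laws within total variation distance $\xi$. Then on the target $y=z[j]$, the learner satisfies*
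$$\mathbb E\,\mathrm{err}\ge\tfrac12-\sqrt{I_j/2}-\xi,$$
*where the mutual informations $I_j=I(z[j];Z\mid X)$ satisfy $\sum_jI_j\le\log M$.*

**Proposition 3.** (Lower bound for Gaussian noise) *Let $x$ be uniform on $\{\pm1\}^d$ and $y=x[j]$. Every dense learner with a Gaussian mask law, of any width and with any number of steps, satisfies*
$$\mathbb E\,\mathrm{err}\ge\frac12-\sqrt{\frac{n^3\log(d+1)}{2d}}.$$
*If $\mu=\delta_1$, then $n^3$ can be replaced by $n$.*

The Gaussian approximation of (3) replaces $\mu_q$ with $N(1,(1-q)/q)$. This preserves the mean and covariance of the update at every value of $W$.

**Corollary 1.** (Exponential failure of the Gaussian approximation) *Take the logistic loss, uniform inputs and $y=x[j]$, with $d\ge2$.*

*(i) For $n=\lceil C\log d\rceil$ and the hyperparameters of Proposition 2 with $\delta=0.01$, algorithm (3) has $\mathbb E\,\mathrm{err}\le0.05$ for all $T\ge5/\lambda$.*

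*(ii) Its Gaussian approximation has $\mathbb E\,\mathrm{err}\ge0.45$ whenever $n^3\le d/(200\log(d+1))$, for every choice of hyperparameters and every $T$.*

Next we classify mask laws. Let $n_\mu(d)$ be the least $n$ for which some dense learner with mask law $\mu$ has $\mathbb E\,\mathrm{err}\le1/4$ on each of the $d$ coordinate targets, under uniform inputs.

**Proposition 4.** (Three classes of masks) *Let $d\ge8$, and let $\mu$ have mean one and finite moments of all orders.*

*(i) If $\mu=\delta_1$, then $cd/\log d\le n_\mu(d)\le Cd$.*

*(ii) If $\mu$ is Gaussian with positive variance, then $c(d/\log d)^{1/3}\le n_\mu(d)\le Cd^{1/3}$.*

*(iii) In every other case, $c\log d\le n_\mu(d)\le C\log d$.*

Proposition 4 puts no limit on the width, whereas Section 3 uses polynomial width and very sparse masks. The last result shows that one of these two costs is unavoidable for dropout.

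**Proposition 5.** (Threshold for the keep probability)

*(i) If $d\ge2$ and $q\le c/d$, some dense learner with mask law $\mu_q$, $T=1$ and $m=\lceil C/q^2\rceil$ attains $\mathbb E\,\mathrm{err}\le1/4$ from $\mathcal O(\log d)$ examples, for every input distribution and every coordinate target.*

*(ii) For $\theta\in(0,1)$ and $K\ge1$ there is $c_1>0$ such that, for all large $d$, some input distribution has the following property. If*
$$d^{-1+\theta}\le q\le\tfrac12,\qquad mT\le d^K,\qquad n\le d^{c_1},$$
*then every dense learner with mask law $\mu_q$ has $\mathbb E\,\mathrm{err}\ge1/3$ on some coordinate target.*

**Remark 3.** The number $qd$ is the expected number of entries of a neuron that are updated in one step. The threshold thus lies where a central limit theorem for that update begins to fail. The upper bounds in Propositions 4 and 5 use actual gradient steps, but on specially designed upper layers. Only Section 3 uses a standard architecture.

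## 5. Proof of propositions

**5.1. Proof of Lemma 1.** Let $I_{skj}=q\gamma_s[k,j]\in\{0,1\}$ and $\nu=qd/\lambda$. Unrolling (3) gives
$$W_t[k,j]=\sum_{s<t}\rho^{t-1-s}I_{skj}J_{skj},$$
$$J_{skj}=-\frac{a_k\bar\Lambda}n\sum_i\ell'(f_s(x_i),y_i)\,\sigma'(\langle W_{s,k},x_i\rangle-b)\,x_i[j].$$
Since $\sigma'$ and $\sigma''$ take values in $[0,1]$,
$$|J_{skj}|\le\bar\Lambda,\qquad|J_{skj}-a_k\Lambda h_s[j]|\le\bar\Lambda\|W_{s,k}\|_1.$$
The first bound gives $\mathbb E\|W_{s,k}\|_1\le\bar\Lambda\nu$. Define $\hat W_t$ by replacing $J_{skj}$ with $a_k\Lambda h_s[j]$. As $I_{skj}$ is independent of $W_s$, the second bound gives
$$\mathbb E\|W_{t,k}-\hat W_{t,k}\|_1\le\bar\Lambda^2\nu^2.\tag{9}$$

Because $\sum_ka_k=0$, we may use $\sigma_0(u)=\sigma(u-b)-\sigma(-b)$ in (2). This function is $1$-Lipschitz and satisfies $|\sigma_0(u+u')-\sigma_0(u)-\sigma_0(u')|\le|uu'|$. By induction,
$$\Big|\sigma_0\Big(\sum_lu_l\Big)-\sum_l\sigma_0(u_l)\Big|\le\sum_{l<l'}|u_lu_{l'}|.$$
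Apply this to $\langle\hat W_{t,k},x\rangle=\sum_{s,j}I_{skj}u_{skj}$, where
$$u_{skj}=a_k\Lambda\rho^{t-1-s}h_s[j]x[j],\qquad|u_{skj}|\le\Lambda\rho^{t-1-s}.$$
The indicators are independent, so the error, maximized over $x$, has mean at most $\Lambda^2\nu^2$. Together with (9), this shows that
$$\tilde f_t(x)=\frac Am\sum_{s<t}\sum_{k,j}I_{skj}\,a_k\sigma_0(u_{skj})$$
satisfies
$$\mathbb E\max_x|f_t(x)-\tilde f_t(x)|\le2A\bar\Lambda^2\nu^2\le4Q^2q/\lambda.\tag{10}$$

Replacing every $I_{skj}$ by $q$ turns $\tilde f_t(x)$ into
$$\frac{Aq}2\sum_{s<t}\sum_j\psi(\rho^{t-1-s}h_s[j]x[j])=\langle w_t,x\rangle,$$
since $\psi$ is odd and $Aq/2=\eta$. The difference has the form $\sum_jM_j(x[j])$. Each $M_j(\pm1)$ is a sum of orthogonal terms, because the masks at time $s$ are independent of each other and of the past. Hence $\mathbb EM_j(\pm1)^2\le A^2\Lambda^2q/(m\lambda)$, and
$$\mathbb E\max_x|\tilde f_t(x)-\langle w_t,x\rangle|\le2dA\Lambda\sqrt{\frac q{m\lambda}}\le4Q\sqrt{\frac\lambda{mq}}.\tag{11}$$
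By (4), the right sides of (10) and (11) are each at most $\varepsilon/(12Q)$. ∎

**5.2. Proof of Lemma 2.** The argument resembles the analysis of generalized conditional gradient methods (Bach, 2015). To handle the memory in (5), we add a storage function of the kind used for monotone feedback systems (Zames and Falb, 1968).

The derivative $\psi'$ is positive and even. For $z\ge0$,
$$\psi''(z)=\Lambda^2\big[\sigma''(\Lambda z-b)-\sigma''(\Lambda z+b)\big]\ge0,$$
because $\sigma''$ is even and decreases on $[0,\infty)$. Therefore
$$0<\psi'_{r+1}(z)\le\rho\,\psi'_r(z)\qquad\text{for all }z.\tag{12}$$
Define
$$V_t=\eta\sum_{j,r}\int_0^{h_{t-1-r}[j]}z\,\psi'_r(z)\,dz,\qquad D_t(u)=\eta\sum_{j,r}\int_{h_{t-1-r}[j]}^{u[j]}(u[j]-z)\,\psi'_r(z)\,dz.$$
Every integral in $D_t(u)$ is nonnegative. Integration by parts gives
$$D_t(u)=R^*(u)-\langle u,w_t\rangle+V_t.\tag{13}$$
In particular, $V_t\ge R(w_t)$.

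In $D_{t+1}(h_t)$ the terms with $r=0$ vanish. Shifting $r$ and using (12) gives $D_{t+1}(h_t)\le\rho D_t(h_t)$. With $\Delta=w_{t+1}-w_t$, identity (13) turns this into
$$V_{t+1}-V_t-\langle h_t,\Delta\rangle\le-\lambda D_t(h_t).\tag{14}$$

Next,
$$\Delta[j]=\eta\Big(\psi(h_t[j])-\sum_{r\ge0}(\psi_r-\psi_{r+1})(h_{t-1-r}[j])\Big).$$
By (12), each $\psi_r-\psi_{r+1}$ is odd and increasing. Thus $|\Delta[j]|\le2\eta\psi(1)\le4\eta\Lambda$, and $\|\Delta\|_1\le4Q\lambda$. Assumption 1 gives $\|\nabla L_{\mathcal S}(w_t)+h_t\|_\infty\le e_t$, and then
$$L_{\mathcal S}(w_{t+1})\le L_{\mathcal S}(w_t)-\langle h_t,\Delta\rangle+e_t\|\Delta\|_1+\tfrac12\|\Delta\|_1^2.$$
Adding (14), we find that $H_t=L_{\mathcal S}(w_t)+V_t$ satisfies
$$H_{t+1}\le H_t-\lambda D_t(h_t)+4Q\lambda e_t+8Q^2\lambda^2.\tag{15}$$

For any $w$, convexity of $\ell$ at the points $f_t(x_i)$ yields
$$L_{\mathcal S}(w)\ge L_{\mathcal S}(w_t)-\langle h_t,w-w_t\rangle-2e_t.$$
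Combine this with (13) and $\langle h_t,w\rangle-R^*(h_t)\le R(w)$. Writing $H^*=\inf(L_{\mathcal S}+R)\ge0$, we get $D_t(h_t)\ge H_t-H^*-2e_t$. Now (15), Lemma 1 and (4) give
$$\mathbb EH_{t+1}-H^*\le\rho(\mathbb EH_t-H^*)+\lambda(6Q\,\mathbb Ee_t+8Q^2\lambda)\le\rho(\mathbb EH_t-H^*)+2\lambda\varepsilon.$$
Since $H_0=L_{\mathcal S}(0)\le1$, iteration gives $\mathbb EH_T\le H^*+2\varepsilon+\rho^T$. The lemma follows from $R(w_T)\le V_T$. ∎

**5.3. Proof of Proposition 1.** The first claim follows from Lemma 1. For the second, we compare $R$ with the $\ell_1$ norm.

Convexity of $\psi$ on $[0,\infty)$ gives $\psi_r(\tau)\le\rho^r\psi(\tau)\le\rho^re^{-\beta}$. Hence $R^*(u)\le d\tau Ge^{-\beta}=\varepsilon$ whenever $\|u\|_\infty\le\tau$. Taking $u=\tau\,\mathrm{sign}(w)$ gives
$$R(w)\ge\tau\|w\|_1-\varepsilon.\tag{16}$$

Now let $z\ge(1+\kappa)\tau$ and $0\le r\le\kappa/(4\lambda)$. Then $\rho^rz\ge(1-\kappa/4)z\ge(1+\kappa/2)\tau$, so $\psi_r(z)\ge\sigma(2)-\sigma(0)\ge1$. Summing over these $r$ gives
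$$\eta\sum_r\psi_r(z)\ge G\kappa/4=1/\tau.$$
Each coordinate term of $R^*$ is thus even and nonnegative, with slope at least $1/\tau$ beyond $(1+\kappa)\tau$. It follows that
$$R(w)\le(1+\kappa)\tau\|w\|_1\qquad\text{if }\|w\|_\infty\le1/\tau.\tag{17}$$
A minimizer of $L_{\mathcal S}(w)+(1+\kappa)\tau\|w\|_1$ has $\|w\|_1\le1/\tau$, by comparison with $w=0$. Insert (16) and (17) into Lemma 2. ∎

**5.4. Proof of Proposition 2.** We use the standard Rademacher bound for $\ell_1$ balls (Kakade *et al.*, 2008). Under Assumption 1, for each $B\ge1$, with probability at least $1-\delta'$,
$$\sup_{\|w\|_1\le B}|L(w)-L_{\mathcal S}(w)|\le CB\sqrt{\log(2d/\delta')/n}.$$
Take a union bound over the dyadic values $B\le160n^2d^2$. For a suitable $C_0\ge2$, with probability at least $1-\delta$,
$$|L(w)-L_{\mathcal S}(w)|\le\frac\tau2(1+\|w\|_1)\qquad\text{whenever }\|w\|_1\le80n^2d^2.\tag{18}$$
This range contains every $w_T$. Indeed, $\tau^2\ge1/n$ and $\beta+2\le5nd$, so $2Gd\Lambda=16d(\beta+2)/\tau^2\le80n^2d^2$.

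For $\|w\|_1\le1/\tau$, Proposition 1 and two applications of (18) give
$$\mathbb E\Big[L(w_T)+\frac\tau2\|w_T\|_1\Big]\le L(w)+3\tau\|w\|_1+4\tau+\rho^T.\tag{19}$$
For larger $w$, (19) follows from the case $w=0$, since $L(0)\le1$. The bound $\mathbb Ee_T\le\tau$ now gives (6).

Taking $w=w^\circ$ in (19) and using $L(w_T)\ge L(w^\circ)$ gives
$$\tfrac\tau2\mathbb E\|w_T\|_1\le3\tau\|w^\circ\|_1+4\tau+\rho^T.$$
By (18), the left side of (7) is at most $\frac\tau2(1+\mathbb E\|w_T\|_1)+2\tau$. This proves (7). ∎

**5.5. Proof of Lemma 3.** By induction in (1), each $W_{t,k}$ is a linear combination of the vectors (8). Its coefficients are determined by $\mathcal S$, the seed, and the part of the transcript that involves only training inputs. The labels are determined by $X$. Hence the prediction at $x$ is a function of $X$, the seed and $\mathcal T(X,x)$.

Generate the transcript instead from a fixed test input with the same value of $Z$. This changes the error probability by at most $\xi$, and makes the prediction independent of $z$ given $(X,Z)$. The modified prediction is correct with probability at most
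$$\tfrac12+\mathbb E\big|\mathbb P(z[j]=1\mid X,Z)-\tfrac12\big|\le\tfrac12+\sqrt{I_j/2},$$
by Pinsker's and Jensen's inequalities. The coordinates of $z$ are independent given $X$, so $\sum_jI_j\le I(z;Z\mid X)\le\log M$. ∎

**5.6. Proof of Proposition 3 and Corollary 1.** Let
$$Z=\big(\langle x_a\odot x_b\odot x_c,\,x\rangle\big)_{1\le a,b,c\le n}.$$
It takes at most $(d+1)^{n^3}$ values, and it contains $\langle x_a,x\rangle$ as the entry with $a=b=c$.

Given $X$ and $x$, the transcript is a Gaussian vector. Its mean, and the covariances arising from $\zeta_{tk}$ and $W_0$, depend on $x$ only through the numbers $\langle x_a,x\rangle$. For a mask $\gamma$ with entry variance $s^2$, the covariances involving $x$ are
$$\mathrm{Cov}(\langle\gamma\odot x_a,x_b\rangle,\langle\gamma\odot x_c,x\rangle)=s^2\langle x_a\odot x_b\odot x_c,x\rangle,$$
$$\mathrm{Cov}(\langle\gamma\odot x_a,x\rangle,\langle\gamma\odot x_b,x\rangle)=s^2\langle x_a,x_b\rangle.$$
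Thus the law of the whole transcript depends on $x$ only through $Z$, however many masks are used.

Apply Lemma 3 with $N=d$ and $\xi=0$. A common permutation of the coordinates of $X$ and $x$ preserves their law and leaves $Z$ unchanged. So all the $I_j$ are equal, and each is at most $n^3\log(d+1)/d$. If $\mu=\delta_1$, use $Z=(\langle x_a,x\rangle)_{a\le n}$ instead. This proves Proposition 3 and Corollary 1(ii).

For Corollary 1(i), let $w$ have the single nonzero entry $w[j]=\log(1/\tau)$. Then $L(w)\le\tau$. Since $\mathrm{err}\le L/\log2$, inequality (6) gives
$$\mathbb E\,\mathrm{err}\le0.01+\frac{3\tau\log(1/\tau)+6\tau+e^{-5}}{\log2}.$$
This is below $0.05$ once $C$ is large enough. ∎

**5.7. Proof of Proposition 4.** *Lower bounds.* Parts (i) and (ii) follow from Proposition 3. For (iii), choose $j$ uniformly. Given $\mathcal S$, it is uniform on the $N_0$ coordinates that agree with all labels. Any prediction is therefore correct with probability at most $\frac12+\frac12\mathbb EN_0^{-1/2}$. Since $N_0-1\sim\mathrm{Bin}(d-1,2^{-n})$, we have $\mathbb EN_0^{-1}\le2^n/d$. Error at most $1/4$ thus requires $2^n\ge d/4$.

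*Upper bounds.* Let $g=\frac1n\sum_iy_ix_i$. For odd $s$, define
$$P_s(x)=\sum_lg[l]^sx[l].$$
We have $g[j]=1$, and every other $g[l]$ is distributed as the average $\bar g$ of $n$ independent signs. Chebyshev's inequality gives $\mathbb P(yP_s(x)\le\frac12)\le4d\,\mathbb E\bar g^{2s}$. Moreover,
$$\mathbb E\bar g^2=\frac1n,\qquad\mathbb E\bar g^6\le\frac{15}{n^3},\qquad\mathbb E\bar g^{2s}\le4^{-s}+2e^{-n/8}.$$
The probability is therefore at most $1/8$ in each of the following cases:

- $s=1$ and $n\ge32d$;
- $s=3$ and $n^3\ge480d$;
- $4^s\ge64d$ and $n\ge8\log(128d)$.

It remains to make a trained network compute $P_s$. We use cumulants, as in independent component analysis (Comon, 1994). For $h,v\in\mathbb R^m$ and $r\ge2$, let $K_r(v,h)$ be the joint cumulant of $r-1$ copies of $v$ and one copy of $h$, under the empirical law of the pairs $(v[k],h[k])$. It is a polynomial in the empirical moments, invariant under shifts, and homogeneous of degree $r-1$ in $v$. With $\bar h$ the average of $h$, take
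$$F(h,v)=\bar h+K_2(v,h)+\omega K_r(v,h),\qquad r\ge3.$$

Use the loss $-yf$, and start from $W=0$ and $v=0$. A masked gradient step on $W$ of size $m$ gives $W_k=\gamma_k\odot g$. An ordinary gradient step on $v$ of size $Bm$ then gives $v[k]=B\langle W_k-\bar W,g\rangle$, where $\bar W$ is the average row.

Let $\chi_r$ be the $r$-th cumulant of $\mu$. By the law of large numbers and additivity of cumulants, as $m\to\infty$,
$$F(Wx,v)\to P_1(x)+B\chi_2P_3(x)+\omega B^{r-1}\chi_rP_{2r-1}(x)\quad\text{almost surely}.$$

In case (i), the limit is $P_1$. In case (ii), take $\omega=0$. After division by $B\chi_2$, the limit tends to $P_3$ as $B\to\infty$.

In case (iii), infinitely many $\chi_r$ are nonzero. Otherwise the characteristic function of $\mu$ would be the exponential of a polynomial, which forces $\mu$ to be Gaussian or constant (Marcinkiewicz, 1939). Choose $r\ge3$ with $\chi_r\ne0$ and $4^{2r-1}\ge64d$, and set $\omega=1/\chi_r$. After division by $B^{r-1}$, the limit tends to $P_{2r-1}$.

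There are finitely many pairs $(\mathcal S,x)$. So finite $B$ and $m$ bring a positive multiple of the output within $1/2$ of $P_s(x)$, except with probability $1/8$. The total error is at most $1/4$. ∎

**5.8. Proof of Proposition 5.** (i): Take $n$ to be the least odd integer above $100\log(200d)$. Let $\Theta$ be a fixed smooth Lipschitz real function on $\mathbb C$ that equals the principal argument on $|z-1|\le1/2$. Define
$$F(h)=\frac2{\pi q}\int_0^\pi\sin(nu)\,\Theta\Big(\frac1m\sum_ke^{\mathrm inu\,h[k]}\Big)du.$$
Every partial derivative of $F$ at $0$ equals $2/(qm)$. One masked step of size $q^2m/2$ on the loss $-yf$, from $W=0$, gives $W_k=q\gamma_k\odot g$, with $g$ as in Section 5.7.

Fix $\mathcal S$ and $x$, and put $t_l=ng[l]x[l]\in\mathbb Z$. The average inside $\Theta$ has variance at most $1/m$ and mean
$$\varphi(u)=\prod_l\big(1+q(e^{\mathrm iut_l}-1)\big).$$
For small $qd$, we have $|\varphi-1|\le1/2$ and $\arg\varphi(u)=q\sum_l\sin(ut_l)+\mathcal O(q^2d)$. Orthogonality of the sines gives
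$$\mathbb E\Big|F(Wx)-\sum_{l:\,|g[l]|=1}g[l]x[l]\Big|\le C\Big(qd+\frac1{q\sqrt m}\Big).$$
Choose the constants in the statement so that this is at most $0.1$. The discrepancy is then below $1/2$ with probability at least $0.8$.

The sum is a vote among the literals $\pm x[l]$ consistent with $\mathcal S$, which include the target. With probability at least $1-2de^{-n/100}\ge0.99$, each has error at most $0.01$. On this event, Markov's inequality shows that more than a quarter of them err with probability at most $0.04$. Otherwise, $y$ times the vote is at least $1/2$. The total error is at most $0.2+0.01+0.04=1/4$.

(ii): We use Lindeberg's replacement method with matched moments. Related total variation estimates for lattice sums appear in Daskalakis and Papadimitriou (2015). Put
$$N=\lfloor d^{\theta/8}\rfloor,\quad D=\lfloor d/N\rfloor,\quad r=\Big\lceil\frac{16(K+2)}{3\theta}\Big\rceil,\quad c_1=\frac\theta{32r}.$$
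An input consists of $D$ copies of a uniform vector in $\{\pm1\}^N$, padded with ones. Let $z_1,\dots,z_n,z$ be these vectors for the training inputs and the test input. Below, $C_r$ depends only on $r$.

For $l\le N$, let $A_l\in\{\pm1\}^{n^2+n}$ list the products $z_a[l]z_b[l]$ and $z_a[l]z[l]$. Each mask contributes to the transcript the vector
$$q^{-1}\sum_lB_lA_l,\qquad B_l\sim\mathrm{Bin}(D,q)\text{ independent},$$
plus an independent padding term that does not depend on $z$.

By a fixed rule, choose a maximal $J\subset\{1,\dots,N\}$ such that the subset sums of $(A_i)_{i\in J}$ are distinct. Counting gives $2^{|J|}\le(2N+1)^{n^2+n}$, so $|J|\le Cn^2\log d$. By maximality, each $l\notin J$ has a representation
$$A_l=\sum_{i\in J}s_l[i]A_i,\qquad s_l\in\{0,\pm1\}^J,$$
which we also choose by a fixed rule.

Let $Z$ consist of $J$, the bits $(z[i])_{i\in J}$, the numbers $\langle x_a,x\rangle$, and the tensors $\sum_{l\notin J}s_l^{\otimes k}$ for $1\le k\le r$. Since $n\le d^{c_1}$, its number $M$ of values satisfies
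$$\log M\le C_r(n^2\log d)^r\log d=o(N).\tag{20}$$

The pair $(X,Z)$ determines $(A_i)_{i\in J}$. Given this pair, $\sum_lB_lA_l$ is a fixed linear image of
$$B_J+U_1+\dots+U_D.$$
Here $B_J=(B_i)_{i\in J}$, and the $U_k$ are independent copies of $\sum_{l\notin J}\iota_ls_l$ with independent $\iota_l\sim\mathrm{Ber}(q)$. They take values in $[-N,N]^J$. Their cumulants, and hence their moments, up to order $r$ are determined by $Z$.

Let $|\Phi|\le1$ and $\phi(u)=\mathbb E\Phi(B_J+u)$. Split each $B_i$ into $r+1$ independent binomials of nearly equal size. By unimodality, the unit difference of the mass function of each has $\ell_1$ norm twice its maximum, which is at most $C_r(Dq)^{-1/2}$. Assigning differences to distinct summands bounds every unit difference of $\phi$ of order $r+1$ by $C_r(Dq)^{-(r+1)/2}$.

Subtract from $\phi$ its Newton polynomial of total degree $r$ at the corner $(-N,\dots,-N)$. All differences of the remainder of order at most $r$ vanish at that corner. Summing $r+1$ times along monotone lattice paths bounds the remainder on $[-N,N]^J$ by
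$$C_r\Big(\frac{2N|J|}{\sqrt{Dq}}\Big)^{r+1}\le C_rd^{-3\theta(r+1)/16}\le C_rd^{-K-2}.$$
We used $|J|\le N\le d^{\theta/8}$ and $Dq\ge d^{7\theta/8}/2$.

For two test inputs with the same $Z$, exchange their variables $U_k$ one at a time, conditioning on the others. The polynomial parts have equal expectations, so each exchange costs at most $C_rd^{-K-2}$ in total variation. There are at most $d$ exchanges per mask and at most $d^K$ independent masks. The remaining parts of the two transcripts have the same law. Lemma 3 therefore applies with $\xi\le C_r/d$. By (20), some target has error at least $\frac12-o(1)$. ∎

## 6. Conclusions

Unbiased multiplicative noise can make a fully connected network learn at the rate of the Lasso, with a bound that does not grow with the iteration number. The mean and covariance of the noise cannot explain this effect. Gaussian noise with the same two moments needs polynomially many examples on every architecture with a fully connected input layer.

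The positive result is limited to Boolean inputs, linear comparators and full-batch gradients, and it trains only the input layer. Its width and inverse keep probability are large polynomials that we have not optimized, so it is not a practical recommendation. Two questions remain open: whether a standard network can work at the threshold $q\approx1/d$, and whether hybrid additive and multiplicative noise extends Proposition 2 to nonlinear sparse targets.
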